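# A SHORT PROOF OF A 3-APPROXIMATION FOR ROBUST BIN PACKING WITH BUDGETED UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bin packing in which every item has a nominal size and a deviation, and each bin must respect its capacity whenever at most $\Gamma$ items deviate. The integer $\Gamma\ge 1$ is part of the input. Bougeret, Dósa, Goldberg, and Poss proved that this problem admits a polynomial-time $\min(2\Gamma,4.5)$-approximation. We give a short, self-contained proof of their theorem, which also improves the ratio to $\min(2\Gamma,3)$ and requires only $\mathcal O(n^3)$ arithmetic operations for $n$ items. The robust constraint is replaced by a choice among ordinary bin types, indexed by a threshold. The fraction of a bin occupied by an item is unimodal in this threshold, so a good set of types can be found by one shortest path computation. First-fit then packs the items. Bin types also yield a short proof of the known 2-approximation for the model that bounds the total amount of deviation.

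**Key words.** Bin packing, robust optimization, approximation algorithms, first-fit, shortest paths

## 1. Introduction

This paper revisits the approximability of bin packing with uncertain item sizes. All ratios below are absolute: a $\rho$-approximation algorithm runs in polynomial time and, on every instance, uses at most $\rho$ times the optimal number of bins.

Classical bin packing asks for a partition of $n$ items of known sizes into as few bins of capacity one as possible. When the sizes are only estimates, as with the durations of surgeries to be assigned to shifts, one may require the packing to be valid for all size vectors in an uncertainty set $U$.

> **Robust bin packing (RBP)**
> **Input:** A set $U\subset\mathbb R^n_{\ge0}$ of size vectors.
> **Output:** A partition of the items into bins $b_1,\dots,b_k$ with $\sum_{i\in b_j}a_i\le1$ for all $j$ and all $a\in U$.
> **Minimize:** $k$.

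We study two uncertainty sets, both described by rational vectors of nominal sizes $\bar a\in[0,1]^n$ and deviations $\hat a\in[0,1]^n$. For an integer $\Gamma\ge1$ and a rational $\Omega\in[0,1]$, let

$$
\begin{aligned}
U^\Gamma&=\Big\{(\bar a_i+z_i\hat a_i)_{i=1}^n \;:\; z\in\{0,1\}^n,\ \sum_i z_i\le\Gamma\Big\},\\
U^\Omega&=\Big\{\bar a+y \;:\; 0\le y\le\hat a,\ \sum_i y_i\le\Omega\Big\}.
\end{aligned}
$$

The corresponding problems are called ΓRBP and ΩRBP. We assume throughout that $n\ge1$ and that each item fits in a bin by itself, the latter being necessary for a solution to exist. We prove the following two theorems, of which the second is the main result.

**Theorem 1.1.** *ΩRBP admits a 2-approximation algorithm.*

**Theorem 1.2.** *ΓRBP, with the integer $\Gamma\ge1$ given in the input, admits a $\min(2\Gamma,3)$-approximation algorithm that performs $\mathcal O(n^3)$ arithmetic operations.*

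Theorem 1.1 is due to Bougeret, Dósa, Goldberg, and Poss [4], and only its proof is different here. Theorem 1.2 implies their main theorem, which gives the ratio $\min(2\Gamma,4.5)$ with a running time of $\mathcal O(n^6\log n)$.

**1.1. Literature review.** The closest work is [4], together with its preliminary version [2]. We know of no later simplification or improvement of its main theorem. The proof of the ratio 4.5 in [4] separates large items from small ones, and invokes the $3/2$ guarantee of first-fit-decreasing for the large items. The small items pass through two auxiliary problems with a trash bin. These are handled by a binary search around a three-parameter dynamic program, whose solutions may overflow and must be repaired. The ratio $2\Gamma$ has a separate inductive proof.

Our proof of the ratio 3 treats all items alike and needs none of these steps. Its only fact about classical bin packing is that any two first-fit bins together exceed the capacity. Since $3\le2\Gamma$ for $\Gamma\ge2$, the ratio $2\Gamma$ then needs a proof only for $\Gamma=1$. That case is bin packing with fragile objects, for which Bansal, Liu, and Sankar [1] gave a 2-approximation.

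Each of our tools has a precedent. The threshold form of the robust constraint goes back to Bertsimas and Sim [3]. Pessoa et al. [10] use this duality to turn robust vehicle routing into deterministic routing with several vehicle types. Bougeret, Jansen, Poss, and Rohwedder [5] turn thresholds into machine types for robust makespan minimization, with essentially the sizes and capacities used below, and they find the thresholds by rounding and enumeration. Sending each item to its best bin type and running first-fit on each type appears in Patt-Shamir and Rawitz [9]. Replacing capacities by a fixed charge plus a linear cost is standard in soft-capacitated facility location [7, 8]. Finally, facility location on a line with unimodal service costs is known to be polynomially solvable; see Hsu, Lowe, and Tamir [6].

Our contribution is to observe that the choice of thresholds in ΓRBP, after sizes are divided by capacities, reduces to a location problem of this kind.

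**1.2. Notation and the first-fit algorithm.** We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $v(X)=\sum_{i\in X}v_i$. Let $\hat a_\Gamma(b)$ be the sum of the $\Gamma$ largest deviations in $b\subseteq[n]$, or of all of them if $|b|<\Gamma$. The worst-case loads of $b$ in the two models are

$$
f_\Gamma(b)=\bar a(b)+\hat a_\Gamma(b)\qquad\text{and}\qquad f_\Omega(b)=\bar a(b)+\min\{\hat a(b),\Omega\}.
$$

A set of items is *feasible* if its worst-case load is at most one. We denote an optimal solution by $b_1^*,\dots,b_{k^*}^*$. By convention, $0/0=0$ and $x/0=\infty$ for $x>0$.

Given a set $X$ of items with sizes $s_i\ge0$, FIRST-FIT considers the items in any order. It adds each item to the first bin whose total size would remain at most one, and places it in a new bin if there is none. Sizes above one are allowed, and such items end up alone.

**Observation 1.** *Each bin of* FIRST-FIT *is a singleton or has total size at most one. If $m$ bins are used, then $m\le1$ or $m<2s(X)$.*

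*Proof.* The first claim holds by construction. Any two bins have combined size greater than one, because the first item of the later bin did not fit in the earlier one. For $m\ge2$, summing over the pairs $(1,2),\dots,(m-1,m),(m,1)$ gives $2s(X)>m$. ∎

**1.3. Structure of the paper.** Section 2 proves Theorem 1.1 and introduces bin types in a case where there are only two of them. Section 3 recalls the argument for $\Gamma=1$. Section 4, which can be read independently, gives the 3-approximation for all $\Gamma\ge1$.

## 2. First-fit for ΩRBP

Define two sizes for each item $i$:

$$
s_i(1)=\bar a_i+\hat a_i,\qquad s_i(2)=\min\Big\{2,\ \frac{\bar a_i}{1-\Omega}\Big\}.
$$

The truncation at 2 only serves to keep the sizes finite. By the formula for $f_\Omega$, a set $b$ is feasible if and only if $\sum_{i\in b}s_i(t)\le1$ for some type $t\in\{1,2\}$.

*Proof of Theorem 1.1.* Assign each item to a type in which its size is smallest, and run FIRST-FIT on each type separately. All resulting bins are feasible by Observation 1. Let type $t$ receive total size $W_t$ and use $m_t$ bins. Each optimal bin has total size at most one in some type, so

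$$
W_1+W_2=\sum_{i\in[n]}\min\{s_i(1),s_i(2)\}\le k^*.
$$

We apply Observation 1 to each type. If $m_1,m_2\ge2$, then $m_1+m_2<2k^*$. If exactly one of them is at least 2, then that one is at most $2k^*-1$ and the other is at most 1. Otherwise $m_1+m_2\le2\le2k^*$. ∎

## 3. Next-fit-decreasing for ΓRBP with Γ = 1

The result of this section is known [1, 4], and we include a proof for completeness. Number the items so that $\hat a_1\ge\dots\ge\hat a_n$, and put $u_i=1-\hat a_i$. Then $u_1\le\dots\le u_n$, and for $\Gamma=1$ a nonempty set $b$ is feasible if and only if $\bar a(b)\le u_{\min b}$.

Cut the list $1,\dots,n$ into consecutive nonempty blocks $X_1,\dots,X_m$, ending a block as soon as it becomes infeasible or the list is exhausted. Pack the last item of each block alone, and the rest of the block, if any, in one further bin. This gives at most $2m$ feasible bins in $\mathcal O(n\log n)$ operations.

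**Proposition 3.1.** *If $\Gamma=1$, then $m\le k^*$, so this algorithm is a 2-approximation.*

*Proof.* Let $x_j=\min X_j$ and $q_j=\min b_j^*$, with the optimal bins numbered so that $q_1<\dots<q_{k^*}$. Put $q_{k^*+1}=n+1$. Suppose that $m>k^*$. We show by induction that $x_j\ge q_j$ for all $j\le k^*+1$, which is impossible for $j=k^*+1$.

We have $x_1=q_1=1$. Assume that the claim holds for $1,\dots,j$, where $j\le k^*$. Since $j<m$, the blocks $X_1,\dots,X_j$ are infeasible. Also, every item before $q_{j+1}$ belongs to one of $b_1^*,\dots,b_j^*$. Therefore

$$
\bar a([x_{j+1}-1])>\sum_{l\le j}u_{x_l}\ge\sum_{l\le j}u_{q_l}\ge\sum_{l\le j}\bar a(b_l^*)\ge\bar a([q_{j+1}-1]),
$$

and so $x_{j+1}>q_{j+1}$. ∎

## 4. A 3-approximation algorithm for ΓRBP

The argument has three steps. Section 4.1 describes the feasible sets using at most $n+1$ bin types. Section 4.2 gives each set of types a cost that bounds the number of bins used by FIRST-FIT, and shows that some set costs at most $3k^*$. Section 4.3 finds a cheapest set as a shortest path.

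**4.1. Thresholds as bin types.** A bin with *threshold* $\theta\in[0,1/\Gamma]$ reserves space $\Gamma\theta$ for deviations. Each item then occupies its nominal size plus the part of its deviation above $\theta$. Accordingly, define the size and the *relative size* of item $i$ by

$$
a_i(\theta)=\bar a_i+(\hat a_i-\theta)^+,\qquad s_i(\theta)=\min\Big\{2,\ \frac{a_i(\theta)}{1-\Gamma\theta}\Big\}.
$$

Let $D=\{0\}\cup\{\hat a_i: i\in[n],\ \hat a_i\le1/\Gamma\}$. The next lemma is the reformulation of Bertsimas and Sim [3] in this notation.

**Lemma 4.1.** *A set $b\subseteq[n]$ is feasible if and only if $\sum_{i\in b}s_i(\theta)\le1$ for some $\theta\in D$.*

*Proof.* For $\theta\in D$, the stated inequality is equivalent to $\Gamma\theta+\sum_{i\in b}a_i(\theta)\le1$. (When $\theta=1/\Gamma$, both say that $a_i(\theta)=0$ for all $i\in b$.) For every $\theta\ge0$ we have $\hat a_i\le\theta+(\hat a_i-\theta)^+$, and hence

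$$
f_\Gamma(b)\le\Gamma\theta+\sum_{i\in b}a_i(\theta). \tag{4.1}
$$

This proves sufficiency. For necessity, let $\theta$ be the $\Gamma$th largest deviation in $b$, or $0$ if $|b|<\Gamma$. Then (4.1) is an equality. If $b$ is feasible, its right-hand side is therefore at most one. In particular $\Gamma\theta\le1$, so $\theta\in D$. ∎

**4.2. Packing with a set of thresholds.** Letting every item choose its best type, as in Section 2, could create many nearly empty bins of different types. We therefore charge one bin for each type made available. The *cost* of a nonempty set $\Theta\subseteq D$ is

$$
c(\Theta)=|\Theta|+2\sum_{i\in[n]}\min_{\theta\in\Theta}s_i(\theta).
$$

> 1. Find a nonempty set $\Theta\subseteq D$ that minimizes $c(\Theta)$.
> 2. Assign each item $i$ to a threshold $\theta\in\Theta$ that minimizes $s_i(\theta)$. Let $X_\theta$ be the set of items assigned to $\theta$.
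> 3. For each $\theta\in\Theta$, pack $X_\theta$ by FIRST-FIT with the sizes $s_i(\theta)$.
>
> **Algorithm 1:** Packing by thresholds.

**Proposition 4.2.** *Algorithm 1 returns a feasible packing with at most $3k^*$ bins.*

*Proof.* By Observation 1, each bin is a singleton or satisfies the condition of Lemma 4.1, and so it is feasible. The same observation bounds the number of bins by

$$
\sum_{\theta\in\Theta}\Big(1+2\sum_{i\in X_\theta}s_i(\theta)\Big)=c(\Theta).
$$

For each optimal bin $b_j^*$, take a threshold $\theta_j^*$ given by Lemma 4.1, and let $\Theta^*$ be the set of these thresholds. Then

$$
c(\Theta)\le c(\Theta^*)\le k^*+2\sum_{j\in[k^*]}\sum_{i\in b_j^*}s_i(\theta_j^*)\le3k^*.\qquad∎
$$

**4.3. A shortest path algorithm for choosing the thresholds.** It remains to carry out Step 1. Each relative size is first nonincreasing and then nondecreasing in the threshold. As a result, its minimum over $\Theta$ can be written using only consecutive pairs of thresholds.

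**Lemma 4.3.** *For each item $i$ and all thresholds $\theta_1<\dots<\theta_m$ in $D$,*

$$
\min_{j\in[m]}s_i(\theta_j)=s_i(\theta_1)-\sum_{j=1}^{m-1}\big(s_i(\theta_j)-s_i(\theta_{j+1})\big)^+. \tag{4.2}
$$

*Proof.* For $0\le t<2$, the condition $s_i(\theta)\le t$ is equivalent to $a_i(\theta)-t(1-\Gamma\theta)\le0$. The left-hand side is convex in $\theta$, so the condition defines a subinterval of $[0,1/\Gamma]$. For $t=2$ it defines the whole interval. Writing $y_j=s_i(\theta_j)$, we thus have $y_j\le\max\{y_h,y_l\}$ whenever $h\le j\le l$.

Let $y_r$ be a smallest term. For $j<r$ we get $y_{j+1}\le\max\{y_j,y_r\}=y_j$. For $r\le j<m$ we get $y_j\le\max\{y_r,y_{j+1}\}=y_{j+1}$. Hence the sum in (4.2) telescopes to $y_1-y_r$. ∎

**Lemma 4.4.** *Step 1 of Algorithm 1 can be performed in $\mathcal O(n^3)$ arithmetic operations.*

*Proof.* Form a directed graph on $D$ and an additional source vertex. For each $\theta\in D$, add an arc from the source to $\theta$ of length $1+2\sum_{i\in[n]}s_i(\theta)$. For each pair $\theta<\theta'$ in $D$, add an arc from $\theta$ to $\theta'$ of length

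$$
1-2\sum_{i\in[n]}\big(s_i(\theta)-s_i(\theta')\big)^+.
$$

The paths that start at the source and contain at least one arc correspond exactly to the nonempty sets $\Theta\subseteq D$, listed in increasing order. Summing (4.2) over the items shows that the path corresponding to $\Theta$ has length $c(\Theta)$.

There are $\mathcal O(n^2)$ arcs, and each length takes $\mathcal O(n)$ operations to compute. Lengths may be negative, but the graph is acyclic, so shortest paths from the source to all vertices of $D$ are found in $\mathcal O(n^2)$ further operations. The shortest of these paths gives the required set. ∎

*Proof of Theorem 1.2.* For $\Gamma=1$, apply Proposition 3.1. For $\Gamma\ge2$ we have $\min(2\Gamma,3)=3$, and Algorithm 1 achieves this ratio by Proposition 4.2. Step 1 takes $\mathcal O(n^3)$ operations by Lemma 4.4, and Steps 2 and 3 take $\mathcal O(n^2)$. Every path length and bin load is a sum of $\mathcal O(n^2)$ rationals of polynomial encoding length, so the running time is also polynomial in the bit model. ∎

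## 5. Conclusion

A constant-ratio approximation for ΓRBP follows from the threshold form of the robust constraint, the unimodality of the relative sizes, and the elementary bound for first-fit. The ratio 3 consists of one bin for each threshold of an optimal solution and two bins for each unit of relative size.

Lemma 4.3 remains true when the relative sizes are composed with a nondecreasing function. The method is therefore compatible with the weighting functions of classical bin packing, a refinement that we have not pursued. A gap remains to the lower bound of $3/2$, which holds even asymptotically unless $\mathcal P=\mathcal{NP}$ [1, 4]. In particular, we do not know whether the ratio 2 can be attained for every $\Gamma$.
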